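\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\BP}{\mathcal{BP}}
\newcommand{\LP}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{prop}{Properties}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Optimality of Self-Guided Belief Propagation --\\ An Edge-by-Edge Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Self-guided belief propagation (SBP) follows a fixed point of belief propagation
while the couplings of a binary pairwise model grow from zero to their given
values. For attractive models whose local fields have a common sign, this fixed
point is a global minimum of the Bethe free energy. We give a short,
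self-contained proof. The messages of the fixed point prescribe a way to split
the Bethe free energy into one term per edge and one term per variable, and the
fixed point minimizes every term separately. The argument needs only Gibbs'
inequality and the concavity of one scalar function. It also yields
(i) a lower bound on the excess free energy of any other pseudomarginals, and
(ii) uniqueness and continuity of the solution path.
\end{abstract}

\begin{IEEEkeywords}
Graphical models, belief propagation, Bethe free energy, Ising model,
homotopy continuation.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{E}{xact} inference is intractable for general graphical models
with loops, so marginals and partition functions are usually approximated.
Belief propagation (BP) does this by searching for a stationary point of the
Bethe free energy $\FB$~\cite{yedidia}. As $\FB$ need not be convex, BP can end
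at a point that is far from optimal.

Knoll, Weller, and Pernkopf~\cite{sbp} proposed self-guided belief propagation
(SBP), which selects a fixed point by turning the couplings on gradually. Their
main theoretical result~\cite[Theorem~9]{sbp} concerns attractive models with
positive local fields. It states that the selected fixed point is a global
minimum of $\FB$ throughout this process, and that its Bethe free energy
decreases monotonically. Koehler~\cite{koehler} proved global optimality of the
same fixed point while analyzing the convergence of BP.

In this work, we prove the theorem by a local argument. Let $h_i$ be the total
field of variable $i$ at the fixed point, and let $u_{ij}$ be the part of it
that does not come from the neighbor $j$. We charge the fraction $u_{ij}/h_i$
of the entropy of $i$ to the edge $(i,j)$. With these weights, the fixed point
minimizes each edge term and each remaining single-variable term on its own.
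Global optimality thus reduces to an inequality for two binary variables, which
we check from the signs of two derivatives.

Section~\ref{sec:background} fixes the notation and discusses earlier proofs.
Section~\ref{sec:sbp} recalls SBP. Section~\ref{sec:theory} contains the proof,
and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

This section introduces the models, writes BP in terms of fields, and relates
our argument to earlier work on the Bethe approximation.

\subsection{Model Specification}

Consider a finite graph with edge set $\mathbf{E}$, in which node $i$ has
neighbors $N(i)$ and degree $d_i$. For a scaling parameter $\zeta\in[0,1]$, the
model assigns to the states $x_i\in\{-1,+1\}$ the probability
\[
 \frac{1}{\mathcal{Z}(\zeta)}
 \exp\Big(\zeta\sum_{(i,j)\in\mathbf{E}}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big).
\]
Different components of the graph do not interact, so we assume that it is
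connected and has at least one edge. We call the model \emph{unidirectional} if
all $J_{ij}>0$, all $\theta_i\ge0$, and at least one $\theta_i>0$. This includes
the case of~\cite[Theorem~9]{sbp}, where all $\theta_i>0$. Nonpositive fields
are covered by flipping all variables.

We write $S(p)$ for the entropy of a distribution $p$, $D(p\|q)$ for relative
entropy, and $L(a)=\ln(2\cosh a)$. A distribution on $\{-1,+1\}$ has
\emph{field} $a$ if it equals $e^{ax-L(a)}$; its mean is then $\tanh a$.
Gibbs' inequality states that, for a real function $w$ on a finite set,
\begin{equation}\label{eq:gibbs}
 \E_p(w)+S(p)\le\ln\sum_z e^{w(z)},
 \qquad\text{with equality if and only if } p\propto e^w.
\end{equation}

\subsection{Belief Propagation (BP)}

For $J\ge0$, let
\[
 f_J(s)=\frac12\ln\frac{\cosh(s+J)}{\cosh(s-J)}=\artanh(\tanh J\tanh s),
 \qquad
 f_J'(s)=\frac{\sinh 2J}{\cosh 2J+\cosh 2s}.
\]
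These formulas show that $f_J$ is odd, concave on $[0,\infty)$, and strictly
increasing if $J>0$. They also give $|f_J|\le J$ and $0\le f_J'\le\tanh J<1$.
As a function of $x=\pm1$, we have $\sum_y e^{Jxy+ty}\propto e^{f_J(t)x}$.
Hence
\begin{equation}\label{eq:pair}
 q_{s,t}(x,y)\propto e^{Jxy+sx+ty}
 \quad\text{has marginals with fields}\quad s+f_J(t)
 \quad\text{and}\quad t+f_J(s).
\end{equation}

BP updates its messages by
$\mu_{ij}(x_j)\propto\sum_{x_i}e^{\zeta J_{ij}x_ix_j+\theta_ix_i}
\prod_{k\in N(i)\setminus j}\mu_{ki}(x_i)$.
Define the \emph{cavity field} $u_{ij}$ by
$e^{u_{ij}x_i}\propto e^{\theta_ix_i}\prod_{k\in N(i)\setminus j}\mu_{ki}(x_i)$,
and write $f_{ij}=f_{ji}=f_{\zeta J_{ij}}$. The updated message $\mu_{ij}$ has
field $f_{ij}(u_{ij})$, so BP iterates the map
\[
 \BP_\zeta(u)_{ij}=\theta_i+\sum_{k\in N(i)\setminus j}f_{ik}(u_{ki}).
\]
This map is continuous in $(\zeta,u)$, is uniformly bounded, and preserves the
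coordinatewise order. At a fixed point $u$, the \emph{total field} of $i$ is
\begin{equation}\label{eq:total}
 h_i=\theta_i+\sum_{k\in N(i)}f_{ik}(u_{ki})
    =u_{ij}+f_{ij}(u_{ji})\qquad\text{for every } j\in N(i).
\end{equation}
The pseudomarginals $P^u$ of the fixed point consist of the distributions
$P_i^u$ with fields $h_i$ and the distributions $P_{ij}^u=q_{u_{ij},u_{ji}}$
with couplings $\zeta J_{ij}$.

\subsection{The Bethe Approximation \& Related Work}

The local polytope $\LP$ consists of all families $P=(P_i,P_{ij})$ of
distributions in which each $P_{ij}$ has marginals $P_i$ and $P_j$.
By~\eqref{eq:pair} and~\eqref{eq:total}, $P^u\in\LP$ for every fixed point $u$.
With means $m_i=\E_{P_i}(x_i)$ and correlations
$\chi_{ij}=\E_{P_{ij}}(x_ix_j)$, the Bethe free energy is
\begin{equation}\label{eq:bethe}
 \FB(P,\zeta)=-\sum_{(i,j)\in\mathbf{E}}\big[\zeta J_{ij}\chi_{ij}+S(P_{ij})\big]
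 -\sum_i\big[\theta_im_i-(d_i-1)S(P_i)\big].
\end{equation}

Dembo and Montanari~\cite{dembo} used monotonicity and concavity of the update
to show that, for positive local fields, BP converges to one and the same fixed
point from every nonnegative initialization. We use both ideas, the second one
only on a single edge. The closest earlier result is due to
Koehler~\cite{koehler}, who showed that the largest fixed point is globally
optimal. His proof passes between $\FB$ and a dual functional of the messages,
using the correspondence between stationary points and fixed
points~\cite{yedidia}. It then controls the dual functional on the sets where
the update raises all messages or lowers all messages. That analysis also gives
a rate of convergence, which we do not address.

Both~\cite{sbp} and~\cite{koehler} need to know that the minimum of $\FB$ is
attained at some fixed point. We compare $P^u$ directly with an arbitrary point
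of $\LP$. We therefore need neither this fact, nor a dual functional on the
graph, nor any information about other fixed points. Uniqueness of the
nonnegative fixed point comes out as a consequence.

Allocating single-variable entropies to edges is an established technique;
Heskes~\cite{heskes} used it to find conditions for convexity and for a unique
fixed point. For homogeneous models on regular graphs, Galanis,
\v{S}tefankovi\v{c}, and Vigoda~\cite{galanis} expressed the optimum through an
induced norm of the edge matrix. Our Lemma~\ref{lm:edge} is of the same kind:
it is a two-point hypercontractive inequality in entropy form
(cf.~\cite{ahlswede,nair}). What we add, and have not seen elsewhere, is the
choice of the weights $u_{ij}/h_i$. It makes the edge bounds tight on every
graph and at every coupling strength.

\subsection{Solution Space of Unidirectional Models}

The argument in~\cite{sbp} rests on the statement that $\FB$ has at most two
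minima for a unidirectional model. This does not hold on every graph, so a
general proof has to avoid it. The following example only serves as motivation;
see~\cite{watanabe} for a systematic study of the solution space.

\begin{ex}
Take two complete graphs on four nodes, with $\zeta=1$ and a common coupling
$J$ such that $2\tanh J>1$. By strict concavity, $s=2f_J(s)$ has a solution
$s>0$ with $2f_J'(s)<1$. Join the two graphs by one edge with coupling
$\varepsilon$ and set all $\theta_i=\varepsilon$. For $\varepsilon=0$, choosing
the cavity fields inside each graph to be all $s$ or all $-s$ gives four fixed
points. At each of them the Jacobian of BP has spectral radius $2f_J'(s)<1$. By
the implicit function theorem, four stable fixed points persist for small
$\varepsilon>0$. Stable fixed points are local minima of
$\FB$~\cite{heskes-stable}.
\end{ex}

\section{Self-Guided Belief Propagation (SBP)}\label{sec:sbp}

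SBP~\cite{sbp} chooses scaling parameters $0=\zeta_1<\dots<\zeta_M=1$. The map
$\BP_0$ is constant, so the first model has the single fixed point
$u_{ij}=\theta_i$. In its basic form, SBP then iterates $\BP_{\zeta_m}$ to
convergence for $m=2,\dots,M$, starting each time from the fixed point found
for $\zeta_{m-1}$.

The continuous counterpart of this procedure is a \emph{solution path}: a
continuous function $c$ on $[0,1]$ with $c(\zeta)=\BP_\zeta(c(\zeta))$ for all
$\zeta$.

\section{Theoretical Properties of SBP}\label{sec:theory}

We first summarize the results and then prove them in order.

\begin{prop}[Unidirectional Models]\label{prop:main}
Every unidirectional model has the following properties.
\begin{enumerate}
 \item[(1)] A nonnegative fixed point with positive total fields minimizes
 $\FB$ over $\LP$ (Theorem~\ref{thm:gap}).
 \item[(2)] There is exactly one solution path, and it consists of the
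 nonnegative fixed points (Theorem~\ref{thm:path}).
 \item[(3)] Along this path, $\FB$ is globally minimal and decreases with
 $\zeta$ (Theorem~\ref{thm:main}).
\end{enumerate}
\end{prop}

\subsection{Nonnegative Fixed Points: Optimality}

We start with a single edge. For a distribution $p$ on $\{-1,+1\}^2$, let $p_1$
and $p_2$ denote its marginals.

\begin{lm}[One Edge]\label{lm:edge}
Let $J,s,t\ge0$ and $f=f_J$. Suppose that $A=s+f(t)$ and $B=t+f(s)$ are
positive, and set $\alpha=s/A$ and $\beta=t/B$. Then $q_{s,t}$ maximizes
\[
 G(p)=J\,\E_p(xy)+S(p)-\alpha S(p_1)-\beta S(p_2)
\]
over all distributions $p$ on $\{-1,+1\}^2$.
\end{lm}

\begin{IEEEproof}
Both sides of the claim $G(p)\le G(q_{s,t})$ are continuous in $(p,J,s,t)$. We
may thus assume that $p$ has full support and that $J,s,t>0$, so that
$0<\alpha,\beta<1$.

First, let $a$ and $b$ be the fields of $p_1$ and $p_2$. Then
$S(p_1)=L(a)-a\,\E_p(x)$ and $S(p_2)=L(b)-b\,\E_p(y)$, and~\eqref{eq:gibbs}
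gives
\[
 G(p)\le\Phi(a,b):=\ln\sum_{x,y}e^{Jxy+\alpha ax+\beta by}
 -\alpha L(a)-\beta L(b).
\]
For $p=q_{s,t}$ we have $(a,b)=(A,B)$ by~\eqref{eq:pair}, and equality holds
because $(\alpha A,\beta B)=(s,t)$. It remains to show that $(A,B)$ maximizes
$\Phi$ on $\mathbb{R}^2$.

Second, by~\eqref{eq:pair},
\[
 \partial_a\Phi=\alpha\big[\tanh(\alpha a+f(\beta b))-\tanh a\big],\qquad
 \partial_b\Phi=\beta\big[\tanh(\beta b+f(\alpha a))-\tanh b\big].
\]
Thus $\partial_b\Phi$ has the sign of $f(\alpha a)-(1-\beta)b$, and for fixed
$a$ the maximum is attained at $b(a)=f(\alpha a)/(1-\beta)$. Note that
$b(A)=B$. The function $\varphi(a)=\Phi(a,b(a))$ is even, because $b(\cdot)$ is
odd and $\Phi(-a,-b)=\Phi(a,b)$. Its derivative
$\varphi'(a)=(\partial_a\Phi)(a,b(a))$ has the sign of
\[
 g(a)=f\big(\beta\,b(a)\big)-(1-\alpha)a.
\]
On $[0,\infty)$, $f$ is nonnegative, increasing, and concave, so $g$ is concave
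there. Since $g(0)=g(A)=0$, we have $g\ge0$ on $[0,A]$ and $g\le0$ on
$[A,\infty)$. Hence $\Phi(a,b)\le\varphi(|a|)\le\varphi(A)=\Phi(A,B)$.
\end{IEEEproof}

At a fixed point, the weights of Lemma~\ref{lm:edge} around node $i$ add up to
at least $d_i-1$, the coefficient of $S(P_i)$ in $\FB$. This is all that we
need from the graph.

\begin{thm}[Property~\ref{prop:main}.1]\label{thm:gap}
Consider a unidirectional model and a fixed point $u\ge0$ of $\BP_\zeta$ with
all $h_i>0$. Then, for every $P\in\LP$,
\begin{equation}\label{eq:gap}
 \FB(P,\zeta)-\FB(P^u,\zeta)\;\ge\;
 \sum_i\frac{\theta_i}{h_i}\,D(P_i\|P_i^u)\;\ge\;0.
\end{equation}
\end{thm}

\begin{IEEEproof}
Summing~\eqref{eq:total} over $j\in N(i)$ gives
$d_ih_i=\sum_ju_{ij}+h_i-\theta_i$, that is,
\[
 d_i-1=\sum_{j\in N(i)}\frac{u_{ij}}{h_i}-\frac{\theta_i}{h_i}.
\]
Substituting this into~\eqref{eq:bethe}, we obtain
\begin{align*}
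 \FB(P,\zeta)={}&-\sum_{(i,j)\in\mathbf{E}}
 \Big[\zeta J_{ij}\chi_{ij}+S(P_{ij})
 -\frac{u_{ij}}{h_i}S(P_i)-\frac{u_{ji}}{h_j}S(P_j)\Big]\\
 &-\sum_i\frac{\theta_i}{h_i}\big[h_im_i+S(P_i)\big].
\end{align*}
Apply Lemma~\ref{lm:edge} with $(J,s,t)=(\zeta J_{ij},u_{ij},u_{ji})$, for which
$(A,B)=(h_i,h_j)$ by~\eqref{eq:total}. It shows that $P^u$ maximizes each
bracket in the first sum. Each bracket in the second sum equals
$L(h_i)-D(P_i\|P_i^u)$.
\end{IEEEproof}

\subsection{Solution Path: Properties}

Next, we show that Theorem~\ref{thm:gap} applies along the solution path.

\begin{thm}[Property~\ref{prop:main}.2]\label{thm:path}
For a unidirectional model and every $\zeta\in[0,1]$, $\BP_\zeta$ has exactly
one nonnegative fixed point $u(\zeta)$. Its total fields are positive if
$\zeta>0$. The function $\zeta\mapsto u(\zeta)$ is a solution path, and there
is no other.
\end{thm}

\begin{IEEEproof}
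\emph{Existence.} Since $\BP_\zeta(0)\ge0$, the iterates from $0$ increase to a
fixed point $u\ge0$. By order preservation, $u\le u'$ for every nonnegative
fixed point $u'$.

\emph{Uniqueness.} The case $\zeta=0$ is trivial, so let $\zeta>0$ and choose
$r$ with $\theta_r>0$. By~\eqref{eq:total}, on every edge
\[
 h_i=0\iff u_{ij}=u_{ji}=0\iff h_j=0.
\]
Since $h_r\ge\theta_r>0$ and the graph is connected, all $h_i>0$. The same holds
for the total fields $h_i'$ of $u'$. Both fixed points therefore minimize $\FB$,
and~\eqref{eq:gap} gives $h_r'=h_r$. Whenever $h_i'=h_i$, the inequality
$u\le u'$ and~\eqref{eq:total} force $u_{ij}'=u_{ij}$ and $u_{ji}'=u_{ji}$, and
hence $h_j'=h_j$, for all $j\in N(i)$. By connectivity, $u'=u$.

\emph{Continuity.} If $\zeta_n\to\zeta$, the sequence $u(\zeta_n)$ is bounded,
and each of its limit points is a nonnegative fixed point of $\BP_\zeta$. Thus
$u(\zeta_n)\to u(\zeta)$.

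\emph{No other path.} Let $c$ be a solution path. The set
$I=\{\zeta:c(\zeta)\ge0\}$ is closed and contains $0$, so it suffices to show
that $I$ is open in $[0,1]$. If all $\theta_i>0$, this is immediate, because
$c(\zeta)_{ij}\ge\theta_i$ for $\zeta\in I$.

If some local fields vanish, we argue as follows. For small $\zeta$, the bound
$0\le f_{ij}'\le\tanh(\zeta J_{ij})$ makes $\BP_\zeta$ a contraction in the
maximum norm, so $c(\zeta)=u(\zeta)$. Near a positive $\zeta\in I$, the total
fields along $c$ remain positive. It is thus enough to show that a fixed point
$v$ with positive total fields $h$ is nonnegative. Suppose not, and choose
$v_{ij}<0$ with $h_i$ as small as possible. As $\theta_i\ge0$, the fixed point
equation gives a neighbor $k$ of $i$ with $v_{ki}<0$. Then $h_k>0$ forces
$v_{ik}>0$. Since $|f_{ik}(s)|<|s|$ for $s\ne0$,
\[
 h_k=v_{ki}+f_{ik}(v_{ik})<f_{ik}(v_{ki})+v_{ik}=h_i,
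\]
which contradicts the choice of $i$.
\end{IEEEproof}

\subsection{Accuracy of SBP}

We can now deduce~\cite[Theorem~9]{sbp}.

\begin{thm}[Property~\ref{prop:main}.3]\label{thm:main}
Consider a unidirectional model, and let $P(\zeta)$ be the pseudomarginals along
its solution path. Then
\[
 \FB(P(\zeta),\zeta)=\min_{P\in\LP}\FB(P,\zeta)
 \qquad\text{for all }\zeta\in[0,1],
\]
and this value is strictly decreasing in $\zeta$. If all $\theta_i>0$, then
$P(\zeta)$ is the only global minimizer.
\end{thm}

\begin{IEEEproof}
Theorems~\ref{thm:gap} and~\ref{thm:path} give optimality for $\zeta>0$, and
continuity extends it to $\zeta=0$.

The correlation $\chi_{ij}(\zeta)$ of $P(\zeta)$ has the sign of
$e^{\zeta J_{ij}}\cosh(u_{ij}+u_{ji})-e^{-\zeta J_{ij}}\cosh(u_{ij}-u_{ji})$,
where $u=u(\zeta)\ge0$. It is therefore nonnegative, and positive if $\zeta>0$.
For $\zeta<\zeta'$, optimality of $P(\zeta')$ gives
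\[
 \FB(P(\zeta'),\zeta')\le\FB(P(\zeta),\zeta')
 =\FB(P(\zeta),\zeta)-(\zeta'-\zeta)\sum_{(i,j)\in\mathbf{E}}J_{ij}\chi_{ij}(\zeta).
\]
The value is thus nonincreasing on $[0,1]$ and strictly decreasing on $(0,1]$,
hence strictly decreasing on $[0,1]$.

Finally, if all $\theta_i>0$, then~\eqref{eq:gap} holds for every $\zeta$ and
determines all $P_i$ of a minimizer. Given these, $\FB$ is strictly convex in
the $P_{ij}$.
\end{IEEEproof}

The discrete procedure of Section~\ref{sec:sbp} stays on the path, whatever its
step sizes are.

\begin{cor}
For a unidirectional model and any $0=\zeta_1<\dots<\zeta_M=1$, stage $m$ of SBP
converges to $u(\zeta_m)$. In particular, SBP returns a global minimizer of
$\FB(\cdot,1)$.
\end{cor}

\begin{IEEEproof}
For $s\ge0$, $f_J(s)$ is nondecreasing in $J$. Hence
$\BP_{\zeta_m}(u(\zeta_{m-1}))\ge u(\zeta_{m-1})$, and the iterates from
$u(\zeta_{m-1})$ increase to a nonnegative fixed point. This is $u(\zeta_m)$ by
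Theorem~\ref{thm:path}.
\end{IEEEproof}

As in~\cite{sbp}, one can combine Theorem~\ref{thm:main} with Ruozzi's
inequality~\cite{ruozzi}, which states that
$\FB(P,\zeta)\ge-\ln\mathcal{Z}(\zeta)$ for all $P\in\LP$ whenever all couplings
are nonnegative. It follows that no point of $\LP$ approximates the exact free
energy better than $P(\zeta)$. The separate statement of~\cite{sbp} on the
accuracy of the marginals depends on a conjecture and is not considered here.

If all local fields vanish, SBP remains at $u=0$, which need not minimize
$\FB$~\cite{sbp}. The optimality statement of~\cite{koehler} covers this case
too, and it follows from ours by taking a limit.

\begin{cor}
If all $J_{ij}>0$ and all $\theta_i=0$, then $\BP_\zeta$ has a largest fixed
point, and its pseudomarginals minimize $\FB$.
\end{cor}

\begin{IEEEproof}
Let $u^\varepsilon$ be the nonnegative fixed point of the model with all
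$\theta_i=\varepsilon>0$. In that model, the BP iterates from a large constant
vector decrease to $u^\varepsilon$, and they stay above every fixed point of the
model with $\theta=0$. Any limit point of $u^\varepsilon$ as $\varepsilon\to0$
is thus the largest fixed point for $\theta=0$. It is optimal by
Theorem~\ref{thm:main} and continuity.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We proved that the solution path of SBP is globally optimal for unidirectional
models on arbitrary graphs. The proof has three steps:
(i) an inequality for one edge;
(ii) a splitting of the Bethe free energy with the weights $u_{ij}/h_i$; and
(iii) the observation that the solution path stays nonnegative.
The splitting also shows that any pseudomarginals with nearly minimal Bethe free
energy are close to those of SBP at every variable for which $\theta_i/h_i$ is
not small. The argument relies on the weights being nonnegative, and so it makes
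no claim about models whose local fields have both signs.

\end{document}
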